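# Sequential Investment in Shared Electricity Storage under Dynamic Pricing: Exact Worst-Case Loss and the Value of a Random Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spot markets for shared storage are known to induce optimal investment when the tariff is single peaked, the firms invest simultaneously, and a pure equilibrium exists. We study firms that invest one after another. Grid prices and demands may be random and mutually dependent. We assume a common storage technology without rate limits, and no conditional atoms in positive total demand. A subgame perfect equilibrium with strong Stackelberg tie-breaking always exists, and we determine its worst-case efficiency. Let $K$ be the capital cost of the optimal capacity and $G$ the bill reduction it delivers. Every such equilibrium loses at most $K\min\{1,\ln(G/K)\}$. This bound is best possible for every ratio $G/K$, even when all firms are arbitrarily small. The price of anarchy in total cost is exactly 2. In contrast, if the order of investment is drawn uniformly at random and no firm pays more than a share $\alpha$ of the no-storage bill, the expected loss is at most $4\sqrt\alpha$ times that bill.

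## I. Introduction

Firms behind a common meter can lower their bills by buying batteries and trading the stored energy. Each battery changes the local prices, so investment is strategic. The central question is whether the firms end up buying the right amount of storage.

Kalathil, Wu, Poolla and Varaiya [1] gave a positive answer for 2-tier Time-of-Use (ToU) pricing. Wang, Yu and Wu [2] carried the analysis to single peaked tariffs with demands independent across periods. Both papers study simultaneous investment, and both obtain existence of an equilibrium from *alignment* conditions on the demands. The second paper closes with two problems: sharing under dynamic prices, and sharing among firms that invest sequentially.

We treat the two problems together, without alignment. Sequential investment always has an equilibrium, but that equilibrium can waste most of the value of storage. We find exactly how much. We also show that small firm size does not prevent the waste, whereas small size combined with a random order does.

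### A. Related Work

Threshold policies for a single storage owner were derived by van de Ven *et al.* for Markovian prices [3] and by Wang *et al.* for multi-peaked ToU [4]. Our dispatch is of this type, and our spot price extends that of [2]. Late entry is discussed in [1], where ownership is rearranged through payments after each arrival. Investments there are not strategic commitments.

Efficiency bounds for strategic storage in wholesale markets appear in [5], [6]. They concern the operation of storage by pure arbitrageurs. Our firms both sell and consume, like the owner-consumers of Farrell [7].

Robson [8] and Hinnosaar [9] showed that sequential quantity competition approaches the competitive outcome in large markets, under regularity conditions on demand. Our examples show that in storage sharing no such convergence holds uniformly over demand distributions. The sequential price of anarchy was introduced by Paes Leme, Syrgkanis and Tardos [10]. We know of no earlier efficiency bound for strategic sequential investment in the sharing market, even under a 2-tier tariff.

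### B. Our Contributions

Our results hold under the assumptions of Section II, for the equilibrium notion of Section IV.

- *Sharing under dynamic pricing:* We construct clearing prices for lossy storage with dependent prices and demands, and show that they are nonincreasing in total capacity. We also characterize the investment games that result.
- *Exact worst-case loss:* For any number of firms and any order, the loss is at most $K\min\{1,\ln(G/K)\}$. Arbitrarily small firms with independent demands can approach this bound. The worst ratio of equilibrium cost to optimal cost is 2.
- *Efficiency through a lottery:* Under a uniformly random order, the expected loss is at most $4\sqrt\alpha$ times the no-storage bill, where $\alpha$ is the largest share of one firm in that bill.

Section II gives the model and Section III the spot market. Section IV defines the investment game. Sections V and VI analyze fixed and random orders, and Section VII concludes. All proofs are in the Appendix.

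## II. System Model

An industrial park contains $n$ firms and an aggregator, who buys from the grid on their behalf. In period $t=1,\dots,T$, the grid price is $\pi_t$ and firm $i$ has inelastic demand $X_t^i$. Write $X_t=\sum_iX_t^i$. The public information $\mathcal F_t$ is generated by finitely many real random variables, including all prices and demands up to period $t$, and $\mathcal F_0$ is trivial. We assume the following.

1. Prices are exogenous, nonnegative and bounded. Demands are nonnegative and integrable. Their joint law is common knowledge.
2. Given $\mathcal F_{t-1}$, the law of $X_t$ has no atom in $(0,\infty)$.
3. All firms use the same storage technology. It has amortized cost $\pi_s>0$ per unit of capacity, round-trip efficiency $\eta\in(0,1]$, retention $\beta\in(0,1]$ per period, and no rate limit.
4. The park cannot export. Storage starts empty, and leftover energy is credited at a constant $\theta$ with $0\le\theta\le\pi_t/\eta$ for all $t$.
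5. Firms take spot prices as given when they operate storage. When they invest, they anticipate their effect on those prices.

Energy is measured in deliverable units, so storing one unit requires buying $1/\eta$. Assumption 2 makes expected costs continuous. We need no independence, Markov property or shape of the tariff.

The daily model of [2] is the case where $\eta=\beta=1$, the first period is off peak, and $\theta$ is the off peak rate.

## III. Optimal Control and Sharing Prices

### A. The Spot Market

We first define the marginal value $m_t(u)$ of energy held at the end of period $t$. Set $m_T(u)=\theta$ for $u\ge0$, and $m_t(u)=\infty$ for all $t$ when $u<0$. For $u,w\ge0$, define backward in time

$$
\begin{aligned}
p_t(w)&=\min\{\pi_t,\ m_t(w-X_t)\},\\
\nu_t(w)&=\max\{p_t(w),\ \min\{\pi_t/\eta,\ m_t(w)\}\},\\
m_{t-1}(u)&=\beta\,\mathbb E[\nu_t(\beta u)\mid\mathcal F_{t-1}].
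\end{aligned}
$$

The charging and discharging thresholds are

$$
M_t^+=\inf\{u\ge0:m_t(u)\le\pi_t/\eta\},\qquad
M_t^-=\inf\{u\ge0:m_t(u)\le\pi_t\},
$$

with $\inf\emptyset=\infty$. None of these objects depends on the installed capacity.

With total capacity $C$, the stored energy follows $u_0=0$ and

$$
w_t=\beta u_{t-1},\qquad
u_t=\max\{w_t-X_t,\ \min(w_t,M_t^-),\ \min(C,M_t^+)\}. \tag{1}
$$

The aggregator posts the sharing price $p_t(w_t)$. Define

$$
A_i(C)=\mathbb E\sum_tp_t(w_t)X_t^i,\qquad
R(C)=\mathbb E\sum_t\big(m_t(u_t)-\nu_t(w_t)\big)^+ .
$$

Thus $A_i(C)$ is the cost of firm $i$'s demand at the sharing prices, and $A_i(0)$ is its no-storage bill. The next lemma shows that $R(C)$ is the revenue of one unit of capacity. Let $V(C)$ be the minimal expected operating cost of the park.

**Lemma III.1.** *Let the firms own capacities $c_i$ with total $C$.*

*(a) It is optimal for firm $i$ to follow its proportional share of (1), which earns it $c_iR(C)$. This operation attains $V(C)$, and the aggregator breaks even in every period.*

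*(b) The functions $A_i$ and $R$ are continuous, nonnegative and nonincreasing. Moreover $V=\sum_iA_i-CR\ge0$, $V'=-R$, and $R(\infty)=0$.*

### B. Reduced Form

Call $r=R-\pi_s$ the *rent* and $B_i(C)=A_i(0)-A_i(C)$ the *benefit* of firm $i$. Relative to a park without storage, firm $i$ saves

$$
U_i=r(C)\,c_i+B_i(C). \tag{2}
$$

Let $\mu=-dR$ and $B=\sum_iB_i$. Lemma III.1 gives

$$
B(C)=\int_0^CR(u)\,du-CR(C)=\int_0^Cu\,d\mu(u).
$$

Each $B_i$ is nondecreasing, so $\mu$ splits into finite atomless measures $\mu_i$ with

$$
R(C)=\sum_i\mu_i\big((C,\infty)\big),\qquad B_i(C)=\int_0^Cu\,d\mu_i(u). \tag{3}
$$

We say that firm $i$ *owns* $\mu_i$, and write $b_i=B_i(\infty)\le A_i(0)$. By (3), $B_i$ is constant on every interval where $R$ is constant. Hence

$$
r(C')\le r(C)\ \Longrightarrow\ B_i(C')\ge B_i(C). \tag{4}
$$

Conversely, deterministic tariffs already produce all such games with compact support.

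**Lemma III.2.** *Any finite atomless measures $\mu_1,\dots,\mu_n$ with compact support in $(0,\infty)$ arise in (3) from a multi-peaked ToU tariff with demands independent across firms and periods. They also arise from a 2-tier tariff with dependent demands. In both cases storage is lossless, the off peak rate is zero, $A_i(0)=b_i$, and $V(C)=\int_C^\infty R$.*

## IV. Sequential Storage Investment

The total cost is $W(C)=\pi_sC+V(C)$, and the total saving is $S(C)=\sum_iU_i=\int_0^Cr$. From now on we assume $R(0)>\pi_s$, so that some storage is worth buying. Let $C^*$ be the smallest solution of $R(C)=\pi_s$. It maximizes $S$. Put

$$
K=\pi_sC^*,\qquad G=\int_0^{C^*}R,\qquad S^*=G-K=B(C^*).
$$

The *loss* at capacity $C$ is $\Delta(C)=S^*-S(C)=W(C)-W(C^*)$.

*Sequential Capacity Decision Game*

*Players:* The firms, numbered in their publicly known order of moves.

*Strategy Spaces:* Firm $k$ observes the earlier investments and irreversibly chooses $c_k\ge0$.

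*Utilities:* The savings (2).

Let $\Gamma_k(z)$ be the set of final capacities that can result when firm $k$ finds capacity $z$ installed. It is defined by backward induction from $\Gamma_{n+1}(z)=\{z\}$. Firm $k$ solves

$$
H_k(z)=\max\{\,r(C)(y-z)+B_k(C):\ y\ge z,\ C\in\Gamma_{k+1}(y)\,\}, \tag{5}
$$

and $\Gamma_k(z)$ consists of the values of $C$ in the maximizers.

An *equilibrium* is a path $0=z_0\le z_1\le\dots\le z_n=C$ such that $(z_k,C)$ solves (5) at $z_{k-1}$ for every $k$. This is the usual strong Stackelberg convention [11]: when the followers have several equilibria, the current firm obtains one that it prefers. Each such path is a subgame perfect outcome. After a deviation, let the remaining firms follow any equilibrium from the new state. By (5), the deviator cannot gain.

**Lemma IV.1.** *Each $\Gamma_k$ has nonempty values, is locally bounded, and has a closed graph. In particular, an equilibrium exists. If $z<z'$, $C\in\Gamma_k(z)$ and $C'\in\Gamma_k(z')$, then $r(C)\ge r(C')$.*

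## V. Market Analysis for a Fixed Order

### A. The Worst-Case Loss

**Theorem V.1.** *For every park and every order of moves, each equilibrium capacity $C$ satisfies*

$$
\Delta(C)\le K\min\{1,\ \ln(G/K)\}. \tag{6}
$$

*Consequently $W(C)\le2W(C^*)$. The bound $K\ln(G/K)$ also holds, in expectation, for every pure or mixed Nash equilibrium of the sequential or the simultaneous game.*

The two terms have different sources. The logarithm is the total cost of investments that protect each firm against any behavior of the others. The constant uses the order of moves. At each position there is a threshold of installed capacity beyond which the followers complete at least $C^*$. To secure that outcome, a firm need only pay for the step between two consecutive thresholds, and these steps add up to at most $C^*$.

**Theorem V.2.** *Both bounds are best possible, within either class of parks in Lemma III.2.*

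*(a) Let $g>1$ and $\varepsilon,\alpha>0$. There is a park with $|G/K-g|<\varepsilon$ in which no firm pays more than a share $\alpha$ of the no-storage bill, and an order for which every equilibrium has*

$$
\Delta(C)\ge(\min\{1,\ln g\}-\varepsilon)K .
$$

*(b) For every $\varepsilon>0$, there are a park and an order for which every equilibrium has $W(C)\ge(2-\varepsilon)W(C^*)$.*

**Remark:** With $g=G/K$, the guaranteed fraction of the optimal saving is

$$
1-\frac{\min\{1,\ln g\}}{g-1}.
$$

When storage returns twice its cost, a fraction $\ln2\approx69\%$ of the saving can be lost. As $g\downarrow1$, almost all of it can be lost. In (a) the firms overinvest: each adds a little capacity to make its successors do the same, until the storage revenue falls to zero. In (b) a large first mover underinvests to avoid such a collapse.

### B. Aligned Parks

Let $\gamma_i=dB_i/d\mu$. Call the park *aligned* if each $\gamma_i$ has a nonnegative, nondecreasing version on $[0,\infty)$. For a 2-tier tariff with lossless storage, $\gamma_i(u)$ is firm $i$'s expected peak demand given total peak demand $u$. Alignment is then the condition of [1]. With more tiers it is a condition on the whole horizon, and differs from the period-by-period conditions of [2].

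**Proposition V.3.** *In an aligned park, $c_i^*=\gamma_i(C^*)$ is a Nash equilibrium of the simultaneous game. Every pure or mixed Nash equilibrium, with simultaneous moves or any order of moves, has zero loss and gives firm $i$ the expected saving $B_i(C^*)$.*

By Lemma III.2, independence of demands does not ensure alignment when the tariff has several peaks.

## VI. Market Analysis for a Random Order

Now let the aggregator draw an order $\sigma$ uniformly at random and announce it before anyone invests. Let $\Delta_\sigma$ be the largest equilibrium loss under $\sigma$.

**Theorem VI.1.** *For every park,*

$$
\mathbb E\,\Delta_\sigma\le4\Big(\sum_ib_i^2\Big)^{1/2}.
$$

*In particular, if $A_i(0)\le\alpha W(0)$ for all $i$, then $\mathbb E\,\Delta_\sigma\le4\sqrt\alpha\,W(0)$.*

The proof shows that the followers of each position offer a lottery over final capacities with zero expected rent. The lottery does not depend on which remaining firm occupies that position. It can be unfavorable to one firm, but its total expected benefit over all firms is at least $S^*$. A random order makes the occupant nearly representative.

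**Remark:** For $n$ firms with equal bills, the expected loss is at most $4W(0)/\sqrt n$, whatever their load shapes and correlations. Drawing the order requires no demand data and no transfers. In the parks built for Theorem V.2(a), the ratio $W(0)/K$ stays bounded as $\alpha\to0$. These parks therefore approach the worst possible loss under one order, and have vanishing expected loss under a random order.

## VII. Conclusions and Future Work

We determined the worst-case efficiency of sequential investment in shared storage under dynamic pricing. Making firms small does not improve the bound (6). Randomizing their order as well makes the expected loss a vanishing fraction of the bill.

We do not know whether the rate $\sqrt\alpha$ is optimal. Our proofs of $\Delta\le K$ and of Theorem VI.1 use the tie-breaking in (5), and we have not extended them to all subgame perfect equilibria. Rate limits and unequal storage costs also remain open.

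## Appendix

We abbreviate $s=\pi_s$. Note that $r\ge-s$, and that $r(C)\le0$ exactly when $C\ge C^*$.

### A. Proofs of Lemmas III.1 and III.2

**Monotonicity and continuity.** We use fixed regular conditional laws. By backward induction, $m_t$, $p_t$ and $\nu_t$ are bounded, nonnegative and nonincreasing on $[0,\infty)$. If $m_t$ is continuous there, then $p_t$ and $\nu_t$ are continuous at $w$ unless $X_t=w>0$. Assumption 2 and bounded convergence then make $m_{t-1}$ continuous.

By (1), $u_t$ and $w_t$ are continuous and nondecreasing in $C$. Thus $p_t(w_t)$ and $A_i$ are nonincreasing in $C$. For fixed $C$, the variable $w_t$ is $\mathcal F_{t-1}$-measurable, so the event $X_t=w_t>0$ has probability zero. Dominated convergence gives continuity of $A_i$ and $R$.

**Optimal operation.** Write $p_t,\nu_t$ for their values at $w_t$. Since $M_t^+\le M_t^-$, there are four cases.

| Case | $u_t$ | $p_t$ | $\nu_t$ |
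|---|---|---|---|
| $w_t<M_t^+$ | $\min(C,M_t^+)$ | $\pi_t$ | $\pi_t/\eta$ |
| $M_t^+\le w_t<M_t^-$ | $w_t$ | $\pi_t$ | $m_t(u_t)$ |
| $w_t-X_t<M_t^-\le w_t$ | $M_t^-$ | $\pi_t$ | $\pi_t$ |
| $M_t^-\le w_t-X_t$ | $w_t-X_t$ | $m_t(u_t)$ | $m_t(u_t)$ |

The table and the continuity of $m_t$ give three facts.

- We have $p_t\le\nu_t\le p_t/\eta$. The left inequality is tight when discharging, and the right one when charging.
- If $m_t(u_t)>\nu_t$, then $u_t=C$. If $m_t(u_t)<\nu_t$, then $u_t=0$.
- Imports are nonnegative, and $p_t=\pi_t$ whenever they are positive. Hence the aggregator breaks even.

Consider any adapted schedule $v_t=\beta v_{t-1}+e_t^+-e_t^-\in[0,c]$, with $e_t^\pm\ge0$ and $v_0=0$. Its expected profit satisfies

$$
\begin{aligned}
\mathbb E\Big[\sum_tp_t(e_t^--e_t^+/\eta)+\theta v_T\Big]
&\le\mathbb E\Big[\sum_t\nu_t(\beta v_{t-1}-v_t)+\theta v_T\Big]\\
&=\mathbb E\sum_t\big(m_t(u_t)-\nu_t\big)v_t\ \le\ cR(C).
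\end{aligned}
$$

By the first two facts, the proportional share of (1) gives equality.

Since $p_t\le\pi_t$ and the park cannot export, every policy for a capacity $C'$ costs at least $\sum_iA_i(C)-C'R(C)$. By the third fact, (1) attains this value when $C'=C$. Hence $V=\sum_iA_i-CR$, and $-R(C)$ is a subgradient of $V$ at every $C$. So $R$ is nonincreasing, and its continuity gives $V'=-R$.

Finally, $v_T$ is at most $\eta$ times the total import. Assumption 4 therefore gives $V\ge0$, which forces $R(\infty)=0$. ∎

**Realization.** Take $\eta=\beta=1$, $\theta=0$ and $2n$ periods. Odd periods have zero price and no demand. In period $2i$ the price is the total mass $\|\mu_i\|$, and only firm $i$ consumes. Its demand is drawn independently from $\mu_i/\|\mu_i\|$, and is zero if $\mu_i=0$.

Recharging is free, so the sharing price in period $2i$ is almost surely $\|\mu_i\|\mathbf 1\{X_{2i}>C\}$. Thus $A_i(C)=\int_C^\infty u\,d\mu_i$ and $V(C)=\sum_i\int(u-C)^+d\mu_i$, which gives the claims.

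For the 2-tier version, use one peak with price $\sum_i\|\mu_i\|$. In that peak, select firm $i$ with probability proportional to $\|\mu_i\|$, and let it alone consume as above. The same formulas hold. ∎

### B. Proof of Lemma IV.1

Choose $\bar c$ such that $r\le-s/2$ on $[\bar c,\infty)$ and $s\bar c/2>\max_ib_i$. Investing more than $\bar c$ gives a negative payoff, while investing nothing gives a nonnegative one. So we may impose $y\le z+\bar c$ in (5).

Assume the lemma for $\Gamma_{k+1}$. The feasible set of (5) is then nonempty and compact. Thus $\Gamma_k$ has nonempty values and is locally bounded.

**Monotonicity.** Let $(y,C)$ and $(y',C')$ be optimal at $z<z'$. If $y<z'$, then $y<y'$ and the induction hypothesis applies. Otherwise both pairs are feasible at both states. Adding the two optimality inequalities gives $(z'-z)(r(C)-r(C'))\ge0$.

**Closed graph.** Let $(y,C)$ be optimal at $z$, and take any $z'\ge0$. If $z'\le y$, the same pair is feasible at $z'$. If $z'>y$, investing nothing yields at least $B_k(C)$, by the induction hypothesis and (4). In both cases,

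$$
H_k(z')\ge H_k(z)-|r(C)|\,|z-z'|.
$$

Since $r$ is bounded, $H_k$ is continuous. A limit of maximizers is therefore feasible and optimal, so the graph of $\Gamma_k$ is closed. ∎

### C. Proofs of Theorem V.1 and Proposition V.3

**Thresholds.** For $0\le k\le n$, define

$$
\tau_k=\min\{z\ge0:\ r(C)\le0\text{ for some }C\in\Gamma_{k+1}(z)\}.
$$

Lemma IV.1 shows that the minimum exists and gives the following.

- There is $C_k^+\in\Gamma_{k+1}(\tau_k)$ with $r(C_k^+)\le0$.
- For $z>\tau_k$, every $C\in\Gamma_{k+1}(z)$ has $r(C)\le r(C_k^+)$.
- If $\tau_k>0$, there is $C_k^-\in\Gamma_{k+1}(\tau_k)$ with $r(C_k^-)\ge0$. It is a limit of outcomes from states below $\tau_k$.

We have $\tau_n=C^*$. Since capacity cannot be removed, $\tau_{k-1}\le\tau_k$.

**The bound $K$.** We claim that for every $z\ge0$,

$$
H_k(z)\ge B_k(C^*)-s(\tau_k-\tau_{k-1}). \tag{7}
$$

If $z>\tau_k$, investing nothing yields at least $B_k(C^*)$. If $\tau_{k-1}\le z\le\tau_k$, the choice $(\tau_k,C_k^+)$ gives (7).

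If $z<\tau_{k-1}$, take a pair $(y,C_{k-1}^-)$ that is optimal for firm $k$ at $\tau_{k-1}$. It is feasible at $z$, and its rent is nonnegative. Hence $H_k(z)\ge H_k(\tau_{k-1})$, and (7) follows from the previous case.

Summing (7) along an equilibrium path gives

$$
S(C)=\sum_kH_k(z_{k-1})\ge S^*-s(\tau_n-\tau_0)\ge S^*-K .
$$

Since $W(C^*)\ge K$, we also get $W(C)\le2W(C^*)$.

**The logarithmic bound.** Let $\hat c_i=\int_0^{C^*}dB_i/R$. For $C<C^*$, monotonicity of $R$ gives $R(C)\hat c_i\ge B_i(C^*)-B_i(C)$. For $C\ge C^*$ the same inequality is trivial. So investing $\hat c_i$ guarantees at least $B_i(C^*)-s\hat c_i$, whatever the others do. In any Nash equilibrium, firm $i$ expects at least this much.

Integration by parts and Jensen's inequality give

$$
\sum_i\hat c_i=\int_0^{C^*}u\,d(-\ln R)=\int_0^{C^*}\ln\frac{R(u)}s\,du\le C^*\ln\frac GK .
$$

Adding the guarantees proves the bound. ∎

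**Aligned parks.** If firm $i$ invests $c_i^*$, then for every final capacity $C$,

$$
U_i-B_i(C^*)=\int_{C^*}^C(\gamma_i-c_i^*)\,d\mu\ge0,
$$

where the integral is oriented. These guarantees sum to $S^*$, the largest possible total. So all of them are tight in every Nash equilibrium, and also at the profile $c^*$. A firm that deviates from $c^*$ gets at most $S^*-\sum_{j\ne i}B_j(C^*)=B_i(C^*)$. Hence $c^*$ is a Nash equilibrium. ∎

### D. Proof of Theorem V.2(a)

By Lemma III.2, it suffices to choose $R$ and divide $\mu=-dR$ among the firms. In this subsection the firms are numbered backward, so firm 1 moves last. We write $\Gamma^j(z)$ for the outcomes when firms $j,\dots,1$ remain and capacity $z$ is installed.

**Step 1: the revenue curve.** Let $s=1/g$ and $0<\lambda<\min\{1,\ln g\}$. Choose $L>1$ with $\lambda<1-1/L$, and put $q=s-s\lambda/(L-1)$. Then

$$
0<q<s,\qquad (s-q)(L-1)=s\lambda,\qquad qL>s(L-1). \tag{8}
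$$

Choose $0<\delta<\min\{1-s,\frac12,\frac{L-1}3\}$ with $\ln\frac1{s+\delta}>\lambda$, and a positive integer $N$. The last parameter $h>0$ is sufficiently small given all the others. Asymptotic notation refers to $h\to0$.

Let

$$
x(v)=(1-s)\min\{1,e^{(1-v)/h}\}.
$$

Set $R=s+x$ on $[0,1+\delta]$. Let $R$ fall linearly to $q$ on $[1+\delta,1+2\delta]$, equal $q$ until $L-h$, and fall linearly to zero at $L$. Then $1<C^*<1+2\delta<2$.

Call an outcome $C\ge L$ a *glut*. It has rent $-s$ and gives every firm its full benefit $b_j$. We will make every equilibrium a glut.

We use a familiar property of exponential demand. For real $z$, the function

$$
y\mapsto(y-z)\,x\big(y+(j-1)h\big),\qquad y\ge z, \tag{9}
$$

has the unique maximizer $y=\max\{z+h,\,1-(j-1)h\}$. The second factor there equals $x(z+jh)$. The maximum is at least $h\,x(z+jh)$, with equality when $z+jh\ge1$.

**Step 2: the firms.** Put $a=(L-1-3\delta)/N$. Let $\tau^j=L-ja$ for $0\le j\le N$, and $b_j=sa$ for $1\le j\le N$.

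Set $\rho_j=s+\delta$ for $N+1\le j\le N+1+\lceil(1-\lambda)/h\rceil$. After that, set $\rho_j=(1+h)\rho_{j-1}$ for as long as $\rho_j<1$. Let $J$ be the last index. For $N<j\le J$, define

$$
x_j=\rho_j-s,\qquad
\tau^j=1-jh+h\ln\frac{1-s}{x_j},\qquad
b_j=s(\tau^{j-1}-\tau^j)+hx_j. \tag{10}
$$

Then $x(\tau^j+jh)=x_j$, $\tau^j+jh>1$ and $\tau^{j-1}-\tau^j\ge h$. Also $Jh\to1-\lambda+\ln\frac1{s+\delta}>1$, so $\tau^J<0$.

The interval $[L-h,L]$ carries benefit $\int u\,d\mu=qL-O(h)$, while $\sum_{j\le N+1}b_j=s(L-1)+O(h)$. By (8), we can give each firm $j\le N+1$ a constant fraction of $\mu$ on this interval, with benefit $b_j$.

Cut the remaining measure, from right to left, into consecutive pieces with benefits $b_{N+2},\dots,b_J$. We claim that this is possible, and that the piece of firm $j$ lies in $\{R\le\rho_{j-1}\}$. Since $\mu$ is supported in $[1,L]$, that set carries benefit at least

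$$
q(L-h)+\rho_{j-1}-q=s(L-1)+\rho_{j-1}-\lambda s-qh .
$$

On the other hand, telescoping (10) gives, uniformly in $j$,

$$
\sum_{i\le j}b_i\le s(L-1)+h\sum_{i=N+1}^j\rho_i+O(h)
\le s(L-1)+\rho_{j-1}-\lambda(s+\delta)+O(h).
$$

The slack $\lambda\delta$ proves the claim. Therefore

$$
B_j(C)=0\quad\text{whenever } r(C)\ge x_{j-1}\qquad(N+2\le j\le J). \tag{11}
$$

Divide what is left of $\mu$ into pieces of benefit at most $h$. Give them to additional firms that move first.

**Step 3: the last $N$ firms.** We show the following for $1\le j\le N$. Every outcome in $\Gamma^j(z)$ is either a glut or at most $L-h$. It is a glut if $z>\tau^j$, and it is not if $z<\tau^j$.

Firm 1 maximizes $f(C)=r(C)(C-z)+B_1(C)$ over $C\ge z$. For $z\ge L$ the outcome is a glut, so let $z<L$. If $z\ge\tau^1-h$, then on the feasible part of $[L-h,L]$,

$$
f'(C)\ge-s+\frac1h\Big[sa\,\frac{L-h}{L}-q(a+h)\Big]>0,
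$$

because $q<s$.

If $z<\tau^1-h$, write $C=L-h+\xi h$ with $\xi\in[0,1]$. Convexity gives $B_1(C)\le sa\xi$. Also $-r(C)=s-q+q\xi\ge s\xi$ and $C-z>a$. Hence $f(C)<0$.

So the only candidate above $L-h$ is $L$, with payoff $s(z-\tau^1)$. Investing nothing pays at least zero. When $z\ge C^*$, choices $C\le L-h$ pay at most zero. This proves the assertion for $j=1$.

Every outcome of a longer game is an outcome for firm 1. So firms $j\le N+1$ have zero benefit at every non-glut outcome. For $2\le j\le N$, closedness makes a glut available at $y=\tau^{j-1}$. The best glut thus pays

$$
b_j-s(\tau^{j-1}-z)^+. \tag{12}
$$

This is negative for $z<\tau^j$ and positive for $z>\tau^j$. In the latter range $z>C^*$, so non-glut outcomes pay at most zero. This completes the induction.

**Step 4: low states.** Let $\omega=\delta/(N+2)$ and $v_j=1+\delta-j\omega$. We claim that for $0\le j\le N$ and $z\le v_j$, every outcome in $\Gamma^j(z)$ has rent $x(z+jh)$. This holds for $j=0$.

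Assume it for $j-1$, where $j\le N+1$, and let $z\le v_j$. Choices $y\le v_{j-1}$ pay (9). They include its maximizer, which pays at least $h\,x(v_j+jh)$.

By Lemma IV.1, a choice $y>v_{j-1}$ leads to rent at most $x(v_{j-1}+(j-1)h)$. Positive rent requires $y<2$. So a non-glut outcome of such a choice pays at most

$$
2x\big(v_{j-1}+(j-1)h\big)=2e^{1-\omega/h}\,x(v_j+jh)<h\,x(v_j+jh).
$$

The best non-glut choice is therefore the maximizer of (9). For $j\le N$, gluts have negative payoff at these states, and the claim follows.

**Step 5: moving the threshold below zero.** We prove the following for $j\ge N+1$, up to the first $j$ with $\tau^j<0$.

> $(P_j)$ Every outcome in $\Gamma^j(z)$ either is a glut, with $z\ge\tau^j$, or has rent $x(z+jh)$, with $z\le\tau^j$.

We first check three facts about firm $j$.

1. It has zero benefit at every non-glut outcome.
2. For $0\le z\le\tau^j$, its best non-glut choice is the maximizer of (9), which pays at least $hx_j$.
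3. For $z\ge\tau^j$, every non-glut choice pays at most $hx_j$.

For $j=N+1$, facts 1 and 2 follow from Steps 3 and 4, since $0<\tau^{N+1}<v_{N+1}$. At $z=\tau^j$ the best non-glut payoff is exactly $hx_j$. A profitable non-glut choice at a higher state would pay even more at $\tau^j$, which gives fact 3.

For $j\ge N+2$, property $(P_{j-1})$ shows that non-glut outcomes have rent at least $x_{j-1}$. Fact 1 follows from (11). These outcomes thus pay (9), and fact 3 follows because the maximum of (9) is nonincreasing in $z$. For $z\le\tau^j$, the maximizer of (9) is at most $\tau^{j-1}$. It is therefore available, by closedness if it equals $\tau^{j-1}$. This gives fact 2.

The best glut again pays (12). By (10), this is less than $hx_j$ for $z<\tau^j$ and greater than $hx_j$ for $z>\tau^j$. Comparing with facts 2 and 3 proves $(P_j)$.

Since $\tau^J<0$, there is a $j\le J$ for which every state $z\ge0$ leads to a glut. Earlier firms cannot change this, so every equilibrium is a glut.

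**Step 6: the loss.** A glut loses at least $(s-q)(L-1-2\delta)\ge s(\lambda-2\delta)$. Both $G$ and $K/s$ lie in $[1,1+2\delta]$. The total bill lies in $[1,L]$, and each firm's bill is at most $\max\{L/N,3\delta\}+O(h)$.

Take $\lambda$ close to $\min\{1,\ln g\}$, then $\delta$ small, $N$ large, and finally $h$ small. ∎

### E. Proof of Theorem V.2(b)

**The park.** Let $s=1$, fix $0<\phi<1/12$, and put

$$
d=\phi/10,\qquad a=1-d,\qquad \lambda=1-12\phi .
$$

Fix an integer $N>2/(\phi d)$. The last parameter $\kappa>0$ will be sufficiently small, and $\zeta=de^{-\lambda/\kappa}$. On $[0,1]$, set

$$
r(u)=\frac{\kappa}{\max\{u-a,\zeta\}}-\frac\kappa d .
$$

Let $R$ fall linearly from 1 to 0 on $[1,1+d]$. Then $C^*=1$ and $W(C^*)=1+d/2$. The maximal rent $\bar r=r(0)$ tends to infinity as $\kappa\to0$. For $z\le C\le1$,

$$
r(C)(C-z)\le\kappa+r(C)(a-z)^+. \tag{13}
$$

Firm 1 moves first, then firm 2, then $N$ small firms. Firm 1 owns all of $\mu$ below 1. Firm 2 owns the fraction $\phi$ of $\mu$ on $[1,1+d]$. The remaining fraction belongs to firm 1 on $[1,1+\phi d]$, and is divided equally among the small firms on $[1+\phi d,1+d]$.

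**The small firms.** For a small firm $i$, we have $r+B_i'<0$ almost everywhere on $(1,\infty)$. Indeed, wherever $B_i'>0$, we have $r\le-\phi$ and $B_i'\le2/(Nd)$. By backward induction, the small firms invest nothing from states $z\ge1$.

The same induction shows that from $z<1$ their outcome is below 1. A choice $y\in(z,1)$ pays a positive amount, whereas $y\ge1$ pays at most zero.

Put $\Lambda=4(N+1)$, $d_j=2\kappa\Lambda^j/\bar r$ and $r_j=(1-2/\Lambda)^j\bar r$. For $j\le N+1$, we have $r_j\ge\bar r/2$ and $r_jd_j\ge\kappa$.

We claim that the last $j$ small firms produce rent at least $r_j$ from every $z\le a-d_j$. This is clear for $j=0$. Suppose the next firm finds $a-z=D\ge d_{j+1}$. By investing up to $a-d_j$, it earns at least $r_j(D-d_j)$. By (13), its chosen outcome satisfies

$$
\kappa+r(C)D\ge r_j(D-d_j).
$$

Hence $r(C)\ge r_j(1-2d_j/D)\ge r_{j+1}$, which proves the claim. The same argument applies to firm 2. If it chooses an outcome below 1 from $z\le a-d_{N+1}$, that outcome has rent at least $\bar r/2$.

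**Firm 2.** Put $z^\circ=a-d_N-5\phi/\bar r$. For small $\kappa$, both $z^\circ$ and $a-d_{N+1}$ exceed $1-2d$.

Outcomes $C\ge1$ pay firm 2 at most $b_2<2\phi$. From $z\le z^\circ$, investing up to $a-d_N$ pays at least $2.5\phi$. So the outcome from such a state is below 1.

From $z\ge1-2d$, its payoff has derivative at least $-1-3+10>0$ on the feasible part of $[1,1+d]$. Its best outcome $C\ge1$ is thus $\max\{z,1+d\}$, which pays at least $\phi-3d=0.7\phi$. If also $z\ge a-d_{N+1}$, then by (13) outcomes below 1 pay at most $\kappa(1+2\Lambda^{N+1})<0.7\phi$.

Every option of firm 1 is therefore of one of two kinds:

- *low*, with $C<1$ and $r(C)\ge\bar r/2$;
- *high*, with $C\ge1+d$ and $c_1>1-2d$.

**Firm 1.** We have $b_1\le S^*+\phi$, so a high option pays at most $S^*-1+1.2\phi$.

Investing $z^\circ$ leads to an outcome $C\in[z^\circ,1)$, where the other firms have no benefit. Firm 1 then earns $S(C)-r(C)(C-z^\circ)$. Using (13) and $\int_a^1r\le\lambda+\kappa$, this is at least

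$$
S^*-\lambda-2\kappa-2\bar r(a-z^\circ)=S^*-1+2\phi-2\kappa-4\kappa\Lambda^N .
$$

For small $\kappa$, this exceeds the payoff of every high option. So every equilibrium is low.

A low outcome has $C\le a+2\zeta$, and hence

$$
\Delta(C)\ge\int_{a+2\zeta}^1r\ge\lambda-2\kappa .
$$

Thus $W(C)/W(C^*)\ge1+(\lambda-2\kappa)/(1+d/2)$. This approaches 2 when we take $\phi$ and then $\kappa$ small. ∎

### F. Proof of Theorem VI.1

**Step 1: a lottery at each position.** The objects $\tau_k$ and $C_k^\pm$ of Appendix C can be chosen to depend only on the followers $\sigma(k+1),\dots,\sigma(n)$. If $\tau_k>0$, let $Q_k$ be a probability measure on $\{C_k^-,C_k^+\}$ with $\int r\,dQ_k=0$. If $\tau_k=0$, let $Q_k$ be the point mass at $C^*$. We claim that for every $z\ge0$,

$$
H_k(z)\ge\int B_{\sigma(k)}\,dQ_k. \tag{14}
$$

If $\tau_k=0$ or $z>\tau_k$, the firm can invest nothing, and (4) gives (14). Otherwise both pairs $(\tau_k,C_k^\pm)$ are feasible. Averaging their payoffs under $Q_k$ cancels the rent term and gives (14).

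Concavity of $S$ gives, for every $C$,

$$
B(C)+C^*r(C)=S(C)+(C^*-C)S'(C)\ge S^* .
$$

Therefore $\int B\,dQ_k\ge S^*$.

**Step 2: averaging over the occupant.** Given the followers, $\sigma(k)$ is uniform on the set $\mathcal N_k$ of the first $k$ firms. Define

$$
D_k=\mathbb E\sup_{u\ge0}\Big(\frac{B(u)}n-\frac1k\sum_{i\in\mathcal N_k}B_i(u)\Big).
$$

The expectation of the right side of (14) is at least $S^*/n-D_k$. Since (14) holds at every state, we may sum it along a worst equilibrium for each $\sigma$. This gives

$$
\mathbb E\,\Delta_\sigma\le\sum_{k=1}^nD_k .
$$

**Step 3: the sampling error.** We first compare with sampling with replacement, as in Hoeffding [12]. Draw independent uniform labels $I_1,I_2,\dots$ until $k$ distinct ones have appeared. These labels form a set distributed as $\mathcal N_k$. Given that set, each of $I_1,\dots,I_k$ is uniform on it.

By Jensen's inequality, replacing the average over $\mathcal N_k$ with the average over $I_1,\dots,I_k$ can only increase $D_k$. Standard symmetrization, with independent uniform signs $\epsilon_j$, then gives

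$$
D_k\le\frac2k\,\mathbb E\sup_u\sum_{j=1}^k\epsilon_jB_{I_j}(u).
$$

Each $B_i$ is $b_i$ times a distribution function. Given the labels, draw $Y_j$ from the distribution belonging to $I_j$, independently of the signs. Another application of Jensen's inequality bounds the last expectation by

$$
\mathbb E\sup_u\sum_{j=1}^k\epsilon_jb_{I_j}\mathbf 1\{Y_j\le u\}.
$$

Condition on the labels and the $Y_j$, and sort the terms by $Y_j$. The supremum is at most the largest of the partial sums $Z_0=0,Z_1,\dots,Z_k$, whose increments are independent and symmetric. Lévy's inequality states that $\Pr(\max_lZ_l\ge v)\le2\Pr(Z_k\ge v)$ for $v>0$. Integrating over $v$ gives

$$
\mathbb E\max_lZ_l\le\mathbb E|Z_k|\le\Big(\sum_jb_{I_j}^2\Big)^{1/2}.
$$

Averaging over the labels, we obtain

$$
D_k\le\frac2{\sqrt{kn}}\Big(\sum_ib_i^2\Big)^{1/2}.
$$

The first assertion follows from $\sum_{k\le n}k^{-1/2}\le2\sqrt n$. The second follows from $\sum_ib_i^2\le\sum_iA_i(0)^2\le\alpha W(0)^2$. ∎
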